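\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\title{\bf Semi-log-convexity of queues with state-dependent service rates on $\mathbb{Z}_+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\Dd{\Delta_{\rm d}}
\def\MM{{\rm M}/{\rm M}/\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The semigroup of the $\MM$ queue is semi-log-convex with a constant that vanishes at large times. We prove that every change of finitely many service rates, however small, prevents the constant from vanishing. For queues with Poisson arrivals of rate $\lambda$ and service rates satisfying $\liminf\mu_n>\lambda$, we show that the constant always vanishes if $(\mu_n)$ is concave. If $(\mu_n)$ is convex, it vanishes exactly when $(\mu_n)$ is linear or $\sum1/\mu_n<\infty$. For non-decreasing rates, second differences bounded above by $C\sqrt{\mu_{n+1}}$ make the constant finite, and this order is optimal. For $\mu_n=n^\alpha$ with $0<\alpha<1$, the best constant decays at the exact order $t^{-(2-\alpha)/(2-2\alpha)}$.
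\end{abstract}

\section{Introduction and main results}
Write $\Z_+=\{0,1,2,\dots\}$ and $\N=\{1,2,\dots\}$. This note asks how much of the semi-log-convexity of the $\MM$ queue survives when its service rates are changed. We refer to \cite{Asmussen} for the queueing models below.

Fix an arrival rate $\lambda>0$ and service rates $(\mu_n)_{n\in\Z_+}$. Throughout, we assume that
\begin{equation}\label{standing}
\mu_0=0,\qquad \mu_n>0\quad(n\in\N),\qquad \liminf_{n\to\infty}\mu_n>\lambda .
\end{equation}
Let $(X_t)_{t\ge0}$ be the Markov chain on $\Z_+$ with generator
$$
\M f(n)=\lambda[f(n+1)-f(n)]+\mu_n[f(n-1)-f(n)],\quad n\in\Z_+,
$$
and let $(A_t)_{t\ge0}$ be its semigroup. Terms carrying the factor $\mu_0$ are always read as zero. The chain is non-explosive, ergodic and reversible, with stationary law $\pi(n)=\pi(0)\lambda^n/(\mu_1\cdots\mu_n)$. Put $d_n=\mu_n-\mu_{n-1}$ for $n\in\N$. The rates are called concave (resp.\ convex) if $(d_n)_{n\in\N}$ is non-increasing (resp.\ non-decreasing). In both cases $(\mu_n)$ is non-decreasing. The linear rates $\mu_n=\mu n$ give the $\MM$ queue.

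With the discrete Laplacian $\Dd f(n)=f(n+1)+f(n-1)-2f(n)$, define the best semi-log-convexity constants
$$
\beta_n(t)=\sup_f\big\{-\Dd[\log A_tf](n)\big\},\qquad \beta(t)=\sup_{n\in\N}\beta_n(t),\qquad t>0,
$$
where $f$ ranges over the non-zero bounded functions $\Z_+\to[0,\infty)$. By monotone convergence, allowing unbounded $f$ with $A_tf<\infty$ changes nothing. These constants lie in $[0,\infty]$, and they are non-increasing in $t$ by the semigroup property. We denote their limits by $\beta_n(\infty)$ and $\beta(\infty)$, so that $\beta_n(\infty)\le\beta(\infty)$.

For the $\MM$ queue, set $p=e^{-\mu t}$ and $\vartheta=\lambda(1-p)^2/(\mu p)$. Gozlan, Li, Madiman, Roberto and Samson \cite[Proposition 3.1]{GLMRS} obtained
\begin{equation}\label{GLMRS-1}
e^{-\beta(t)}\ge\frac1{12}\Big(1-\frac1{(1+\vartheta)^2}\Big),
\end{equation}
and asked in \cite[Remark 3.2]{GLMRS} for a bound showing that $\beta(\infty)=0$. Chen and Li \cite[Theorem 1.1]{ChenLi} addressed this problem by stating \eqref{GLMRS-1} without the factor $\frac1{12}$. Their explicit constant is too strong for large $t$ (see Remark \ref{rem}(1)), but the conclusion $\beta(\infty)=0$ is correct.

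Bounds of this kind are a main ingredient in the work of Eldan and Lee \cite{EldanLee} and Lehec \cite{Lehec} on $L^1$-regularization for the Ornstein--Uhlenbeck semigroup. They are also close to the discrete Li--Yau inequalities of \cite{DKZ,WZ}, which concern the generator applied to the logarithm of a positive solution. The reason given in \cite{ChenLi} for expecting $\beta(\infty)=0$ is that $A_tf$ converges to a constant. That is true for every queue satisfying \eqref{standing}, so one might expect the result to extend at least to small perturbations of the $\MM$ queue.

Our first theorem shows that it does not.

\begin{theorem}\label{obstruction}
Suppose that $\sum_{j\ge1}1/\mu_j=\infty$ and $\ell:=\liminf_{j\to\infty}\mu_j/j\in(0,\infty]$. Then $\beta_n(\infty)>0$ for every $n\in\N$ such that $\mu_n-\mu_{n-1}<\ell$.
\end{theorem}

Among concave and convex rates, this is the only obstruction.

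\begin{theorem}\label{shape}
{\rm(1)} If the rates are concave, then $\beta(t)<\infty$ for all $t>0$, and $\beta(\infty)=0$.

{\rm(2)} If the rates are convex, then $\beta(\infty)=0$ if and only if they are linear or $\sum_{j\ge1}1/\mu_j<\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu>0$.

{\rm(1)} Suppose that $\mu_n-\mu n\to0$, for instance that $\mu_n=\mu n$ for all large $n$. Then $\beta(\infty)=0$ if and only if $\mu_n=\mu n$ for every $n$.

{\rm(2)} Consider the Erlang-A queue with $s\in\N$ servers and abandonment rate $\nu>0$, that is, $\mu_n=\mu\min\{n,s\}+\nu(n-s)_+$. Then $\beta(\infty)=0$ if and only if $\nu\le\mu$.

{\rm(3)} If $\mu_n=n^\alpha$ with $\alpha>0$, then $\beta(\infty)=0$. If $\mu_n=n\log(n+1)$, then $\beta_n(\infty)>0$ for every $n\in\N$.
\end{corollary}

Next, we find how much convexity can be allowed before semi-log-convexity itself may be lost.

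\begin{theorem}\label{threshold}
{\rm(1)} Suppose that the rates are non-decreasing and that
$$
\kappa:=\sup_{n\in\N}\frac{(\mu_{n+1}-2\mu_n+\mu_{n-1})_+}{\sqrt{\lambda\mu_{n+1}}}<\infty .
$$
Then $\beta(t)\le\log\max\{4/(\lambda\mu_1t^2),\,16,\,4\kappa^2\}$ for every $t>0$.

{\rm(2)} For every $\lambda>0$ and every positive sequence $\omega_n\to\infty$, there are convex rates such that $\mu_{n+1}-2\mu_n+\mu_{n-1}\le\omega_n\sqrt{\mu_{n+1}}$ for all $n\in\N$ and $\beta(t)=\infty$ for all $t>0$.
\end{theorem}

Finally, we determine the speed of convergence for concave powers.

\begin{theorem}\label{rate}
Let $\mu_n=n^\alpha$ with $0<\alpha<1$. There are $c,C>0$, depending only on $\lambda$ and $\alpha$, such that
$$
c\,t^{-\frac{2-\alpha}{2-2\alpha}}\le\beta(t)\le C\,t^{-\frac{2-\alpha}{2-2\alpha}},\quad t\ge1 .
$$
\end{theorem}

\begin{remark}\label{rem}
(1) For the $\MM$ queue started at $n$, the law of $X_t$ is the convolution of the binomial law with parameters $(n,p)$ and the Poisson law with mean $\lambda(1-p)/\mu$. Hence, for $f=\mathbf 1_{\{2\}}$, the values $A_tf(0),A_tf(1),A_tf(2)$ are proportional to
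$$1,\qquad (1-p)(1+2/\vartheta),\qquad (1-p)^2(1+4/\vartheta+2/\vartheta^2).$$
Thus $e^{-\beta_1(t)}\le1-2/(2+\vartheta)^2$, which is smaller than $1-1/(1+\vartheta)^2$ when $\vartheta>\sqrt2$. So the factor $\frac1{12}$ in \eqref{GLMRS-1} cannot simply be deleted at large times. Our proofs do not use \cite{ChenLi}, and Theorem \ref{shape}(1) includes the $\MM$ queue.

(2) By Caputo, Dai Pra and Posta \cite{CDP}, the condition $\inf_nd_n>0$ implies a modified logarithmic Sobolev inequality. It holds for all convex rates. Hence this curvature condition gives neither $\beta(\infty)=0$ nor $\beta(t)<\infty$.

(3) Theorem \ref{obstruction} gives no explicit value for $\beta_n(\infty)$, and we do not characterize the property $\beta(\infty)=0$ among all sequences of rates.
\end{remark}

The next three sections contain the proofs.

\section{Proof of Theorem \ref{obstruction}}
We first collect some standard facts. Let $P_t(j,k)=\PP(X_t=k\mid X_0=j)$. Reversibility and the spectral theorem give $P_t(0,0)\ge\pi(0)$. By the total positivity theorem of Karlin and McGregor \cite{KM},
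$$
P_t(i,k)P_t(j,l)\ge P_t(i,l)P_t(j,k),\quad i\le j,\ k\le l .
$$
Take $k=0$ and sum against $f(l)$. For every non-zero bounded $f\ge0$ and every $t>0$, we get
\begin{equation}\label{TP}
\frac{A_tf(j+1)}{A_tf(j)}\ge\frac{P_t(j+1,0)}{P_t(j,0)}=:1-\varepsilon_j(t),\quad j\in\Z_+ .
\end{equation}
The choice $f=1$ shows that $0\le\varepsilon_j(t)<1$. By ergodicity, $\varepsilon_j(t)\to0$ as $t\to\infty$ for each $j$.

Let $\tau_1,\tau_2,\dots$ be independent, with $\tau_j$ distributed as the passage time from $j$ to $j-1$. Then $T_k=\tau_1+\dots+\tau_k$ has the law of the passage time from $k$ to $0$. If $\mu_i\ge M>\lambda$ for all $i\ge j$, then $\tau_j$ is stochastically dominated by the busy period of the ${\rm M}/{\rm M}/1$ queue $(Y_t)$ with rates $\lambda$ and $M$. In that case
\begin{equation}\label{moments}
\E\tau_j\le\frac1{M-\lambda},\qquad \E\tau_j^2\le\frac{2M}{(M-\lambda)^3},
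\end{equation}
and
\begin{equation}\label{mgf}
\E e^{\theta\tau_j}\le z\qquad\text{whenever }\ \theta\ge0,\ z\ge1,\ \lambda z+\frac Mz+\theta\le\lambda+M .
\end{equation}
The right-hand sides in \eqref{moments} are the first two moments of the busy period. Inequality \eqref{mgf} holds because $e^{\theta t}z^{Y_t}$, stopped when $Y$ hits $0$, is a supermartingale.

A \emph{positive solution} is a positive function $u_t(j)$, of class $C^1$ on an interval of times, such that $\partial_tu=\M u$. To such a function we attach
$$
r_j=\frac{u(j+1)}{u(j)}\quad(j\in\Z_+),\qquad x_n=\frac{r_n}{r_{n-1}}=e^{\Dd[\log u](n)}\quad(n\in\N).
$$
With a prime denoting the time derivative, we have
\begin{equation}\label{q}
q_j:=(\log u(j))'=\lambda(r_j-1)+\mu_j\Big(\frac1{r_{j-1}}-1\Big),\qquad (\log r_j)'=q_{j+1}-q_j .
\end{equation}

The proof of Theorem \ref{obstruction} rests on two lemmas. The first constructs a solution that is very small in the remote past. The second shows that log-convexity at a single state limits how small a solution can be.

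\begin{lemma}\label{eternal}
Under the assumptions of Theorem \ref{obstruction}, let $0<b<\ell$. There exist $c>0$ and a positive solution $(u_s)_{s\in\R}$ such that

{\rm(a)} $r_j(s)\ge1$ for all $j\in\Z_+$ and $s\in\R$;

{\rm(b)} $\log x_n(s)\ge-\beta_n(\infty)$ for all $n\in\N$ and $s\in\R$;

{\rm(c)} for each $j\in\Z_+$, $u_{-s}(j)\le\exp(-ce^{bs})$ for all sufficiently large $s$.
\end{lemma}

\begin{lemma}\label{slow}
Let $n\in\N$, and let $(u_s)_{s\le0}$ be a positive solution such that, at all times, $x_n\ge1$ and $r_j\ge1$ for every $j$. For each $a>\max\{d_n,0\}$, there is $C>0$ such that
$$u_{-s}(n-1)\ge\exp(-Ce^{as}),\quad s\ge0 .$$
\end{lemma}

\begin{remark}
Lemma \ref{eternal} uses that $\E T_k$ diverges while the variance of $T_k$ stays bounded. This mechanism is known from the study of tail $\sigma$-fields and parabolic functions of one-dimensional diffusions; see R\"osler \cite{Rosler} and K\"uchler and Lunze \cite{KL}. The $\MM$ queue is the borderline case of the two lemmas. It has the log-linear solution $u_s(j)=\exp(-\frac\lambda\mu e^{-\mu s})(1+e^{-\mu s})^j$, and $d_n=\ell=\mu$.
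\end{remark}

\begin{proof}[Proof of Lemma \ref{eternal}]
(1) We estimate the lower tail of $T_k$. For large $j$, we may apply \eqref{moments} with $M=bj$. The remaining $\tau_j$ have finite second moments by downward induction, since $\tau_j$ is a geometric sum of holding times and copies of $\tau_{j+1}$. Hence, for some $C$,
$$
\E\tau_j\le\frac1{bj}+\frac C{j^2},\qquad \E\tau_j^2\le\frac C{j^2},\qquad j\in\N .
$$
In particular, $V:=\sum_j\E\tau_j^2<\infty$. On the other hand, $\E\tau_j\ge1/(\lambda+\mu_j)$, so $m_k:=\E T_k\to\infty$.

For $v\ge1$, the quantity $\log\E e^{-v(\tau_j-\E\tau_j)}$ is bounded both by $v\E\tau_j$ and by $v^2\E\tau_j^2/2$. Use the first bound for $j\le v$ and the second for $j>v$. We obtain
$$
\log\E e^{-v(T_k-m_k)}\le\frac vb\log v+C_0v,
$$
with $C_0$ independent of $k$ and $v$. Markov's inequality with $v=e^{b(s-C_0-1)}$ gives
\begin{equation}\label{tail}
\PP(T_k\le m_k-s)\le\exp\big(-e^{b(s-C_0-1)}\big),\quad s\ge C_0+1 .
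\end{equation}

(2) For $s>-m_k$, set
$$
u^k_s(j)=\frac{P_{m_k+s}(j,k)}{\pi(k)}=\frac{P_{m_k+s}(k,j)}{\pi(j)} .
$$
These are positive solutions with $u^k_s(j)\le1/\pi(j)$. So, for each $j$, their time derivatives are bounded uniformly in $k$ and $s$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges for every $j$, locally uniformly on $\R$, to a non-negative solution $u$ of $\partial_su=\M u$. By \eqref{TP}, $u_s(j+1)\ge u_s(j)$.

To see that $u$ is positive, fix $s$ and choose $i$ with $m_i+s\ge1+\sqrt{2V}$. For $k>i$, the strong Markov property, the bound $P_t(0,0)\ge\pi(0)$ and Chebyshev's inequality yield
\begin{align*}
u^k_s(0)&\ge\PP(T_k\le m_k+s)\\
&\ge\PP(T_i\le1)\,\PP\big(T_k-T_i\le m_k-m_i+\sqrt{2V}\big)\ge\tfrac12\PP(T_i\le1)>0 .
\end{align*}
Thus $u$ is positive and (a) holds. Since $\Dd[\log u_s^k](n)\ge-\beta_n(m_k+s)$, we also get (b). Finally,
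$$P_t(k,j)P_1(j,0)\le P_{t+1}(k,0)\le\PP(T_k\le t+1).$$
Taking $t=m_k-s$ and using \eqref{tail}, we obtain (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{slow}]
Put $\zeta=\mu_{n-1}/r_{n-2}$, with $\zeta=0$ if $n=1$. Then $0\le\zeta\le\mu_{n-1}$. Since $r_n\ge r_{n-1}$, formula \eqref{q} gives
\begin{equation}\label{slow-1}
(\log r_{n-1})'=\lambda(r_n-r_{n-1})+\frac{\mu_n}{r_{n-1}}-\zeta-d_n\ge-d_n-\zeta .
\end{equation}
If $n\ge2$, then $q_{n-2}\le\lambda(r_{n-2}-1)$ and $q_{n-1}\ge\lambda(r_{n-1}-1)-\mu_{n-1}$. As $\zeta'=\zeta(q_{n-2}-q_{n-1})$, it follows that
\begin{equation}\label{slow-2}
\zeta'\le\lambda\mu_{n-1}-(\lambda r_{n-1}-\mu_{n-1})\zeta .
\end{equation}
This inequality is trivial for $n=1$.

Choose $R\ge r_{n-1}(0)$ so large that $L:=\lambda R-\mu_{n-1}>0$ and $d_n+\lambda\mu_{n-1}/L\le a$. By \eqref{slow-1} and \eqref{slow-2},
$$
\big(\log r_{n-1}-\zeta/L\big)'\ge-a\qquad\text{whenever } r_{n-1}\ge R .
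$$
If $r_{n-1}(-s)>R$, integrate from $-s$ to the first later time at which $r_{n-1}=R$. In all cases we obtain
$$r_{n-1}(-s)\le Re^{\mu_{n-1}/L}e^{as},\quad s\ge0 .$$
Since $(\log u(n-1))'=q_{n-1}\le\lambda r_{n-1}$, one more integration proves the lemma.
\end{proof}

The two lemmas combine as follows.

\begin{proof}[Proof of Theorem \ref{obstruction}]
Choose $a$ and $b$ with $\max\{d_n,0\}<a<b<\ell$, and suppose that $\beta_n(\infty)=0$. Then the solution from Lemma \ref{eternal} satisfies the assumptions of Lemma \ref{slow}. Hence $\exp(-Ce^{as})\le\exp(-ce^{bs})$ for all large $s$, which is impossible.
\end{proof}

\section{Proofs of Theorems \ref{shape} and \ref{threshold}}
In this section the rates are non-decreasing. Most of our upper bounds come from comparison with a barrier, as in the method of Li and Yau \cite{LiYau} and its discrete form in \cite{DKZ}. We first justify the comparison on the infinite state space.

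Let $\F$ be the set of positive functions on $\Z_+$ that are constant outside a finite set. By dominated convergence, it suffices to take $f\in\F$ in the definition of $\beta_n(t)$. Fix $f\in\F$ and consider the positive solution $u_t=A_tf$, $t\ge0$. Since $\min f\le u\le\max f$, the ratios $r_n(t)$ are bounded away from $0$ and $\infty$. Moreover,
\begin{equation}\label{infinity}
r_n(t)\to1\quad\text{as }n\to\infty,\quad\text{locally uniformly in }t\ge0 .
\end{equation}
Indeed, let $f$ be constant on $\{m,m+1,\dots\}$. The function $g(t)=u_{\max\{t,0\}}(m)$ is bounded and Lipschitz on $\R$, and $u_t(n)=\E g(t-T_n+T_m)$ for $n>m$. These functions of $t$ have a common Lipschitz constant. They converge pointwise as $n\to\infty$, because $T_n$ increases and $g$ is constant near $-\infty$. So they converge locally uniformly to a positive limit, which proves \eqref{infinity}.

Now let $(g_n)$ be continuous, piecewise $C^1$ functions on $[t_0,t_1]$. Suppose that all are positive at $t_0$, and that all but finitely many are positive on the whole interval. If some $g_n$ vanishes, the first zero gives a \emph{contact point}: a pair $(n,t)$ with $t>t_0$ such that
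$$g_n(t)=0,\qquad g_j(t)\ge0\ \text{ for all }j,\qquad g_n'(t-)\le0 .$$
Below, $g_n$ is the difference between a barrier and a function of the ratios, and the assumption for large $n$ always follows from \eqref{infinity}. So we only need to check the initial time and exclude contact points.

\begin{lemma}\label{key}
Suppose that, at some time, $x:=x_n=\inf_jx_j<1$. With $r=r_{n-1}$, we have at that time
\begin{equation}\label{key-1}
\frac{x_n'}{x}\ge\lambda r(1-x)^2+\frac1r\Big[\mu_{n+1}\frac{(1-x)^2}x+(1-x)(d_n+d_{n+1})+(d_{n+1}-d_n)(1-r)\Big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{q},
$$
(\log x_n)'=\lambda(r_{n+1}-2r_n+r_{n-1})+\frac{\mu_{n+1}}{r_n}-\frac{2\mu_n}{r_{n-1}}+\frac{\mu_{n-1}}{r_{n-2}}-(d_{n+1}-d_n).
$$
Here $r_n=xr$ and $r_{n+1}\ge x^2r$, while $1/r_{n-2}\ge x/r$ if $n\ge2$. It remains to use the identity
\[
\frac{\mu_{n+1}}x-2\mu_n+x\mu_{n-1}=\mu_{n+1}\frac{(1-x)^2}x+(1-x)(d_n+d_{n+1})+d_{n+1}-d_n.\qedhere
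\]
\end{proof}

The remaining lower bounds use the following estimate of the kernel.

\begin{lemma}\label{kernel}
Let $k\in\N$ and $D\ge0$ satisfy $\mu_k-\mu_j\le D(k-j)$ for $0\le j\le k$. Then, for all $R\ge1$, $n\in\Z_+$ and $t>0$,
$$
e^{(\lambda+\mu_k)t}P_t(n,k)\le R^{n-k}\exp\big\{t\big(\lambda Re^{Dt}+\mu_k/R\big)\big\}.
$$
\end{lemma}

\begin{proof}
Start the chain at $n$, and let $J_+$ and $J_-$ count its upward and downward jumps in $[0,t]$. Put $Q=Re^{Dt}$. The random variable
$$
\Lambda=Q^{J_+}R^{-J_-}\exp\Big\{-\lambda(Q-1)t+\Big(1-\frac1R\Big)\int_0^t\mu_{X_s}\,{\rm d}s\Big\}
$$
is the likelihood ratio of the chain with rates $\lambda Q$ and $\mu_j/R$, so $\E\Lambda=1$. On $\{X_t=k\}$ we have $J_-=J_++n-k$. On this event we also have $X_s\ge k-J_+$, and hence $\mu_{X_s}\ge\mu_k-DJ_+$, for all $s\le t$. Therefore
$$\Lambda\ge R^{k-n}\exp\{-\lambda(Q-1)t+(1-1/R)\mu_kt\}\quad\text{on }\{X_t=k\},$$
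and Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(1) Define
$$
S(t)=\sup_{n\in\N}\frac{(d_n-d_{n+1})_+\,\varepsilon_{n-1}(t)}{\mu_{n+1}}\in[0,1].
$$
Consider the term $(d_{n+1}-d_n)(1-r)/r$ in \eqref{key-1}. If $d_{n+1}\ge d_n$, it is at least $-\kappa\sqrt{\lambda\mu_{n+1}}$. Otherwise, by \eqref{TP}, it is at least $-\mu_{n+1}S(t)/r$. So, in the situation of Lemma \ref{key}, the arithmetic-geometric mean inequality gives
\begin{equation}\label{AMGM}
\frac{x_n'}x\ge\sqrt{\lambda\mu_{n+1}}\,\bigg[2(1-x)\sqrt{\frac{(1-x)^2}x-S(t)}-\kappa\bigg],
\end{equation}
provided that $(1-x)^2/x\ge S(t)$.

Let $x_*=(\max\{4,2\kappa\})^{-2}$. If $x\le x_*$, then $(1-x)^2/x-1\ge13/(16x)$, and the bracket in \eqref{AMGM} is at least
$$\Big(\frac{15\sqrt{13}}{32}-\frac12\Big)x^{-1/2}>x^{-1/2}.$$
Thus $x_n'>\sqrt{\lambda\mu_1x}$. The barrier $\xi(t)=\lambda\mu_1t^2/4$ satisfies $\xi(0)=0$ and $\xi'=\sqrt{\lambda\mu_1\xi}$. Hence the functions $x_n-\xi$ have no contact point as long as $\xi\le x_*$. Since $\beta$ is non-increasing, $e^{-\beta(t)}\ge\min\{\xi(t),x_*\}$ for all $t>0$, as claimed.

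(2) Set $k_0=0$ and $D_1=1$. Given $k_{i-1}$ and $D_i$, put $L_i=4ie^{2iD_i}$ and define
$$
d_n=D_i\quad(k_{i-1}<n\le k_i),\qquad D_{i+1}=D_i+L_i\sqrt{\lambda\mu_{k_i}} .
$$
Here $k_i>k_{i-1}$ is taken so large that $\omega_{k_i}\ge L_i\sqrt\lambda$ and $\mu_{k_i}\ge\max\{\lambda,D_{i+1}\}$. This is possible because $\mu_{k_i}\to\infty$ and $D_{i+1}=O(\sqrt{\mu_{k_i}})$ as $k_i\to\infty$. The resulting rates are convex and satisfy the required bound on second differences.

Fix $i$, and write $k=k_i$ and $a=\sqrt{\lambda\mu_k}$. Let $h(t)=e^{(\lambda+\mu_k)t}P_t(k,k)$. Then $h(0)=1$, and the backward equation gives
$$
\frac{h'(t)}{h(t)}=\frac{\lambda P_t(k+1,k)+\mu_kP_t(k-1,k)}{P_t(k,k)}\ge0 .
$$
Lemma \ref{kernel} with $D=D_i$ and $R=\sqrt{\mu_k/\lambda}$ yields $\log h(2i)\le2ia(e^{2iD_i}+1)\le L_ia$. By the mean value theorem, there is $t\in[i,2i]$ such that
\begin{equation}\label{left}
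\frac{P_t(k-1,k)}{P_t(k,k)}\le\frac{L_ia}{i\mu_k}.
\end{equation}
Since $h$ is non-decreasing, the strong Markov property gives
$$
P_t(k+1,k)=\E\big[P_{t-\tau_{k+1}}(k,k);\,\tau_{k+1}\le t\big]\le P_t(k,k)\,\E e^{(\lambda+\mu_k)\tau_{k+1}} .
$$
Apply \eqref{mgf} with $M=\mu_{k+1}$, $\theta=\lambda+\mu_k$ and $z=2M/D_{i+1}\ge1$. The condition there reads $\lambda z+M/z\le D_{i+1}$. It holds because $M\le2\mu_k$ and $D_{i+1}\ge L_ia\ge4a$. Hence
\begin{equation}\label{right}
\frac{P_t(k+1,k)}{P_t(k,k)}\le z\le\frac{4\mu_k}{L_ia}.
\end{equation}
Multiplying \eqref{left} and \eqref{right}, we get $\beta(i)\ge\beta(t)\ge\log(i/4)$. As $i$ is arbitrary and $\beta$ is non-increasing, $\beta$ is identically infinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
(1) For concave rates $\kappa=0$, so $\beta(t)<\infty$ by Theorem \ref{threshold}(1). Since $d_n-d_{n+1}\to0$ and $\varepsilon_n(t)\to0$ for each $n$, we have $S(t)\to0$ as $t\to\infty$.

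Fix $\eta\in(0,\frac12)$, and choose $t_0>0$ such that $S(t)\le\frac34\eta^2$ for $t\ge t_0$. If $t\ge t_0$ and $x\le1-\eta$, then \eqref{AMGM} gives $x_n'/x\ge\eta^2\sqrt{\lambda\mu_1}$. Consider the barrier
$$
\xi(t)=\exp\big\{-\beta(t_0)-1+\tfrac12\eta^2\sqrt{\lambda\mu_1}\,(t-t_0)\big\},\quad t\ge t_0 .
$$
The functions $x_n-\xi$ are positive at $t_0$, and have no contact point up to the time at which $\xi=1-\eta$. That time does not depend on $f$. Hence $\beta(\infty)\le-\log(1-\eta)$, and we let $\eta\to0$.

(2) For convex rates, $\mu_j/j$ is non-decreasing. If they are not linear, its limit $\ell$ exceeds $\mu_1=d_1$, so Theorem \ref{obstruction} gives $\beta_1(\infty)>0$ when $\sum1/\mu_j=\infty$. Linear rates are covered by (1).

It remains to treat the case $\sum1/\mu_j<\infty$. We prove the ultracontractive bound
\begin{equation}\label{ultra}
B:=\sup_{k\in\Z_+}\frac{P_{16}(k,k)}{\pi(k)}<\infty .
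\end{equation}
Let $W_j=\sum_{i\ge j}\tau_i$. Take $j$ so large that $\mu_j\ge4\lambda$ and $\sum_{i\ge j}1/\mu_i\le1$. For $i\ge j$, inequality \eqref{mgf} applies to $\tau_i$ with $M=\mu_i$, $\theta=\mu_j/4$ and $z=1+\mu_j/\mu_i\le2$. Thus $\E e^{\mu_jW_j/4}\le e^{\mu_j}$, and
\begin{equation}\label{W}
\PP(W_j>8)\le e^{-\mu_j}.
\end{equation}

Start the chain at $k$, and let $I=\min_{s\le16}X_s$. For $0\le j\le k$, let $\sigma_j$ be the hitting time of $j$, and let $P^{(j)}$ be the kernel of the chain killed on leaving $\{j,j+1,\dots\}$. This kernel is also reversible with respect to $\pi$, so
$$
\PP(I=j,\,X_{16}=k)=\E\big[P^{(j)}_{16-\sigma_j}(j,k);\,\sigma_j\le16\big]
=\frac{\pi(k)}{\pi(j)}\E\big[P^{(j)}_{16-\sigma_j}(k,j);\,\sigma_j\le16\big].
$$
For $j\ge1$, we have $P^{(j)}_s(k,j)\le\PP(W_j>s)$ and $\PP(\sigma_j>8)\le\PP(W_j>8)$. Splitting according to whether $\sigma_j>8$, and summing over $j$, we obtain
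$$
B\le\frac1{\pi(0)}+2\sum_{j\ge1}\frac{\PP(W_j>8)}{\pi(j)} .
$$
Since $\mu_i/i$ is non-decreasing,
$$\frac j{\mu_j}\sum_{\sqrt j\le i\le j}\frac1i\le\sum_{i\ge\sqrt j}\frac1{\mu_i}\longrightarrow0 .$$
Hence $j\log j=o(\mu_j)$, and so $j\log\mu_j=j\log j+j\log(\mu_j/j)=o(\mu_j)$. It follows that $1/\pi(j)\le(\mu_j/\lambda)^j/\pi(0)\le e^{\mu_j/2}$ for large $j$. Together with \eqref{W}, this proves \eqref{ultra}.

By \eqref{ultra}, $A_8$ is a Hilbert--Schmidt operator on $L^2(\pi)$. The chain is irreducible, so it has a spectral gap $c>0$. The spectral expansion and the Cauchy--Schwarz inequality give
$$
\Big|\frac{P_t(j,k)}{\pi(k)}-1\Big|\le Be^{-c(t-16)},\quad t\ge16,\ j,k\in\Z_+ .
$$
Therefore $A_tf(j)/\int f\,{\rm d}\pi\to1$ uniformly in $f$ and $j$, and $\beta(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (1), we have $\ell=\mu$, $\sum1/\mu_j=\infty$ and $\sum_{n\ge1}(d_n-\mu)=0$. So either $d_n=\mu$ for all $n$, and Theorem \ref{shape}(1) applies, or $d_n<\mu$ for some $n$, and Theorem \ref{obstruction} applies. In (2), the rates are concave if $\nu\le\mu$. If $\nu>\mu$, they are convex and not linear, and $\sum1/\mu_j=\infty$. In (3), the first assertion follows from Theorem \ref{shape}, and the second from Theorem \ref{obstruction} with $\ell=\infty$.
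\end{proof}

\section{Proof of Theorem \ref{rate}}
Let $\mu_n=n^\alpha$ with $0<\alpha<1$. Constants in this section depend only on $\lambda$ and $\alpha$. Put
$$N=N(t)=t^{1/(1-\alpha)},\qquad \gamma=\frac{2-\alpha}{2-2\alpha},$$
so that $tN^\alpha=N$ and $tN=t^{2\gamma}$. There are $c_0,C_0>0$ such that
\begin{equation}\label{d}
\alpha n^{\alpha-1}\le d_n\le n^{\alpha-1},\qquad c_0n^{\alpha-2}\le d_n-d_{n+1}\le C_0n^{\alpha-2},\qquad n\in\N .
\end{equation}
As before, $u_t=A_tf$ with $f\in\F$. To get the exact exponent from Lemma \ref{key}, we need two further estimates on the ratios.

\begin{lemma}\label{ratios}
There are $C_1,C_2>0$ such that, for all $n\in\N$ and $t>0$,
\begin{align}
(d_n-d_{n+1})(1-r_j)_+&\le C_1d_n\min\{1,1/N\},\quad j\in\{n-1,n\},\label{ratios-1}\\
r_{n-1}-r_n&\le C_2\mu_n/N.\label{ratios-2}
\end{align}
\end{lemma}

\begin{proof}
Fix $m\in\N$ with $\mu_m\ge4\lambda$. Both barriers below tend to infinity as $t\to0$, uniformly in $n$. So the comparison can be started at any sufficiently small $t_0>0$.

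(1) For $n\in\Z_+$, compare $z_n=1/r_n-1$ with $Z_n=(n+m)G$, where $G=K_1/N$ and $K_1^{1-\alpha}>2/(1-\alpha)$. By \eqref{q},
$$
z_n'=(1+z_n)\big[\lambda(r_n-r_{n+1})+\mu_nz_{n-1}-\mu_{n+1}z_n\big].
$$
At a contact point of $Z_n-z_n$, we have $r_n-r_{n+1}\le(1+Z_n)^{-1}-(1+Z_n+G)^{-1}\le G$. By concavity, we also have
$$
\mu_nz_{n-1}-\mu_{n+1}z_n\le-G\big[\mu_n+(n+m)d_{n+1}\big]\le-G\mu_{n+m}.
$$
Using $1+Z_n\ge Z_n^{1-\alpha}$, we find
$$
z_n'\le-\tfrac12(1+Z_n)G(n+m)^\alpha\le-\tfrac12G^{1-\alpha}Z_n<-\frac{Z_n}{(1-\alpha)t}=Z_n',
$$
a contradiction. Hence $(1-r_n)_+\le\min\{1,K_1(n+m)/N\}$, and \eqref{ratios-1} follows from \eqref{d}.

(2) Put $e_n=r_{n-1}-r_n$ for $n\in\N$. From \eqref{q},
$$r_n'=-\lambda r_ne_{n+1}+\mu_n(1-x_n)+d_{n+1}(1-r_n),\quad n\in\Z_+,$$
and consequently
\begin{equation}\label{e}
\begin{split}
e_n'={}&\lambda r_n(e_{n+1}-e_n)+(d_n-d_{n+1})(1-r_n)-\lambda e_n^2-d_ne_n\\
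&+\mu_{n-1}(1-x_{n-1})-\mu_n(1-x_n).
\end{split}
\end{equation}
We compare $e_n$ with
$$
F_n(t)=\frac Kt\min\Big\{1,\Big(\frac{\max\{n,m\}}{\delta N}\Big)^\alpha\Big\}.
$$
Here we first choose $K\ge4C_1$ with $\lambda K>1/(1-\alpha)$. We then choose $\delta\in(0,1]$ so small that $\lambda K\delta^{1-\alpha}\le c_0$ and $\alpha\delta^{\alpha-1}>2/(1-\alpha)$. The barrier has the following properties.

(i) We have $F_n\ge K\min\{1,1/N\}$. So \eqref{ratios-1} gives $(d_n-d_{n+1})(1-r_n)_+\le d_nF_n/4$.

(ii) We have
$$0\le\lambda(F_{n+1}-F_n)\le\min\{d_nF_n/4,\ d_n-d_{n+1}\}.$$
Indeed, $F_{n+1}=F_n$ unless $m\le n<\delta N$. In that range, $F_{n+1}-F_n\le Kd_n/(\delta^\alpha N)$. The last quantity equals $d_nF_n/\mu_n$, and it is at most $K\delta^{1-\alpha}n^{\alpha-2}$.

(iii) We have $\lambda F_n+d_n/2>1/((1-\alpha)t)$. Indeed, $F_n=K/t$ if $n\ge\delta N$, and $d_n\ge\alpha\delta^{\alpha-1}/t$ otherwise.

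(iv) We have $F_n'(t-)\ge-F_n/((1-\alpha)t)$, because $F_n$ is the minimum of a multiple of $1/t$ and a multiple of $1/N$.

Consider a contact point of $F_n-e_n$. There $1-x_n=F_n/r_{n-1}>0$. If $n\ge2$, then $e_{n-1}\le F_{n-1}\le F_n$, and so
$$1-x_{n-1}=\frac{e_{n-1}}{r_{n-1}+e_{n-1}}\le\frac{F_n}{r_{n-1}}=1-x_n .$$
Thus, for every $n\in\N$, the second line of \eqref{e} is non-positive. By (i) and (ii), the first two terms on the right of \eqref{e} have sum at most
$$
\lambda(F_{n+1}-F_n)+\big[d_n-d_{n+1}-\lambda(F_{n+1}-F_n)\big](1-r_n)\le\tfrac12d_nF_n .
$$
By (iii) and (iv), $e_n'\le-F_n(\lambda F_n+d_n/2)<F_n'(t-)$, a contradiction. Hence $e_n\le F_n\le K(m/\delta)^\alpha\mu_n/N$, which is \eqref{ratios-2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
(1) We prove the upper bound. Take $M\ge\max\{1,C_1\}$ with $M^2>\gamma C_2$, and put $y(t)=Mt^{-\gamma}$. Since $\beta(1)<\infty$, we can define $t_0\ge1$ by $1-y(t_0)=\frac12e^{-\beta(1)}$. The functions $x_n-(1-y)$ are positive at $t_0$.

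Suppose that they have a contact point $(n,t)$. Since $t\ge1$, we have $y\ge C_1/N$, so \eqref{ratios-1} gives $yd_n\ge(d_n-d_{n+1})(1-r_{n-1})_+$. Lemma \ref{key} then yields $x_n'\ge\mu_{n+1}y^2/r_{n-1}$. By \eqref{ratios-2}, $r_{n-1}y=r_{n-1}-r_n\le C_2\mu_n/N$. Therefore
$$
x_n'\ge\frac{Ny^3}{C_2}=\frac{M^2}{C_2}\,\frac yt>\frac{\gamma y}t=(1-y)',
$$
a contradiction. Hence $\beta(t)\le-\log(1-Mt^{-\gamma})$ for $t\ge t_0$. As $\beta(t)\le\beta(1)$ on $[1,t_0]$, the upper bound follows.

(2) We prove the lower bound. Let
$$k=\lceil N\rceil,\qquad a=\sqrt{\lambda\mu_k},\qquad l=\lceil12at\rceil .$$
Then $l$ is of order $N^{1-\alpha/2}=t^\gamma$. Take $t$ so large that $l\le k$ and $\mu_k\ge e^2\lambda$. By concavity, Lemma \ref{kernel} applies with $D=\mu_k/k\le1/t$. Use it with $R=e^{-1}\sqrt{\mu_k/\lambda}$ at $n=k+l$, and with $R=e\sqrt{\mu_k/\lambda}$ at $n=k-l$. Since $P_t(k,k)\ge e^{-(\lambda+\mu_k)t}$, we get
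$$
\frac{P_t(k+l,k)P_t(k-l,k)}{P_t(k,k)^2}\le\exp\big\{-2l+(1+e+e^2+e^{-1})at\big\}\le e^{-l}.
$$
On the other hand, the logarithm of the left-hand side equals
$$
\sum_{|i|<l}(l-|i|)\,\Dd[\log A_t\mathbf 1_{\{k\}}](k+i)\ge-l^2\beta(t).
$$
Thus $\beta(t)\ge1/l\ge ct^{-\gamma}$ for large $t$. Since $\beta$ is non-increasing, this extends to all $t\ge1$ with a smaller $c$.
\end{proof}

\end{document}
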